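# Self-calibrating metabarcoding: Pooled samples identify biomass change under an unknown laboratory process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metabarcoding converts the DNA in a sample into read counts. Methods for estimating within-species change in DNA biomass assume a form for this conversion, usually that expected reads are proportional to biomass up to species and pipeline effects. We show that this assumption can be replaced by a change in study design. Samples are grouped in threes and nine PCRs are run per group, as with ordinary triplicates, but four of the nine are run on mixtures of the samples. The laboratory is treated as an unknown random map from DNA to reads. Under three nonparametric conditions, we prove that the reads determine the number of species, the joint distribution of biomass and covariates, and the laboratory process itself, up to the labels of the species and one constant for each. The laboratory may saturate, contaminate, or retain only proportions, and no spike-in, mock community or reference species is used. Conversely, without mixtures, no combination of replication, dilution and standard controls identifies even the sign of a covariate effect. We also give a design with two PCRs per sample, compare its precision with that of spike-ins, and construct an estimator with the parametric rate for pools of varying volumes.

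*Keywords: compositional data, environmental DNA, functional equations, measurement error, nonparametric identifiability*

## 1 Introduction

Biodiversity monitoring asks whether a species is more plentiful at one place or time than at another. Metabarcoding can put this question to thousands of species at once, provided that read counts can be translated into amounts of DNA. The eDNAPlus framework of Diana et al. (2025) makes the translation with a hierarchical model of field collection (Stage 1) and laboratory analysis (Stage 2). Its authors observe that the baseline biomass of a species is confounded with its collection and amplification rates. They therefore target *within-species change*, and study how replicates and spike-ins improve its estimation.

These conclusions depend on the Stage 2 model being correct. In this paper we ask whether within-species change can be learned when the laboratory is not modelled at all, and which designs make this possible.

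The answer rests on one physical fact: when two extracts are mixed, their DNA adds. However the laboratory distorts its input, we know that the input of the mixed tube is the sum of the other two. Our main result (Theorem 3.1) shows that this is enough. At the PCR cost of ordinary triplicates, a laboratory of unknown form leaves only the species-specific constants undetermined, which is the ambiguity already present in the parametric model.

### 1.1 The laboratory stage and associated challenges

Three features of Stage 2 make the problem difficult.

First, reads are noisy and subject to false positive and false negative errors. With a few PCRs per sample, the noise cannot be averaged away.

Second, the response need not be linear, and species interact. Amplification bias depends on how far the reaction has progressed (Suzuki and Giovannoni, 1996). All templates draw on the same reagents, so the read ratio of two species can depend on every other species in the tube (Boehly et al., 2026).

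Third, information is lost. After saturation or normalisation, tubes with different contents can have the same read distribution. In general, then, there is no calibration curve to invert.

### 1.2 Existing approaches

Most statistical treatments assume that bias is multiplicative and constant across samples (McLaren et al., 2019; Diana et al., 2025). Even then, if sample effects are unrestricted, log fold changes are identified only up to a shift common to all species (Clausen and Willis, 2024). Nixon et al. (2022) prove general impossibility theorems for surveys that do not identify scale. The usual remedies are spike-ins (Luo et al., 2023), mock communities (Shelton et al., 2023), or the assumption that many species do not change (Lin and Peddada, 2020). Boehly et al. (2026) learn a nonlinear conversion from samples whose specimens were also identified individually. Each remedy needs external ground truth or an assumption about the answer.

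Calibration by addition is an old idea. It underlies the theory of extensive measurement (Krantz et al., 1971) and the combinatorial calibration of scalar instruments (White et al., 2008). Mixtures of RNA samples have been used to assess expression assays under a linear response (Shippy et al., 2006). In representation learning, Ahuja et al. (2022) identify latent vectors up to affine maps from additive changes, for a noiseless one-to-one observation map. Yang et al. (2020) treat unknown coordinatewise distortions of linear mixtures. To our knowledge, no earlier result covers an observation process that is at once unknown, multivariate, noisy and many-to-one.

Our proofs adapt several known ideas:

- the operator approach to repeated measurements (Hu and Schennach, 2008; Vandermeulen and Scott, 2019);
- the lemma of Kotlarski (1967);
- the characterisation of weighted averages by Billot et al. (2005);
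- for Proposition 3.2, inverse regression (Li, 1991) and the recovery of a basis from its zeros (Spielman et al., 2012).

We prove the versions that we need.

### 1.3 Structure of the paper

Section 2 defines the model and relates it to eDNAPlus. Section 3 gives the main theorem and an estimator. Section 4 shows that pooling is necessary and considers a cheaper design. Section 5 discusses limitations. All proofs are in the Supplementary material.

## 2 Model

**Biomass collection.** A sample has covariates $X$ and DNA biomass $W=(W^1,\dots,W^S)\in\mathbb R_+^S=[0,\infty)^S$, the amount of each species in one aliquot. Samples $(X_i,W_i)$ are independent copies of $(X,W)$, and $G$ is the law of $W$.

We write $|w|=\sum_s w^s$ for the total and $[w]=w/|w|$ for the composition, with $[0]=0$. The within-species change between two samples is the coordinatewise ratio $W_1/W_2$. Here $a/0=\infty$ for $a>0$, and $0/0$ is a separate symbol.

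**Biomass analysis.** A PCR yields an outcome in a countable set $\mathcal Y$, such as a row of the table of read counts by operational taxonomic unit (OTU). Let $\mathcal P$ be the space of probability distributions on $\mathcal Y$. A *laboratory* is a Borel map $K:\mathbb R_+^S\to\mathcal P$. Given all contents and covariates, PCRs are independent, and a PCR on a tube with content $w$ has outcome distribution $K(w)$. We call $K(w)$ the *state* of the tube. States are not observed.

**Pooling.** A tube that receives one aliquot of each sample in a set $I$ has content $\sum_{i\in I}W_i$. All tubes are made up to the same volume with water.

A *model* consists of $S$, the law of $(X,W)$, and $K$. All three are unknown. We use the following conditions, in which $\ll$ denotes absolute continuity and Leb is Lebesgue measure on $\mathbb R_+^S$.

- **(A1)** $\mathbb E|W|<\infty$, $\mathrm{Leb}\ll G$ and $G*G\ll G$.
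- **(A2)** If two distributions of tube contents give the same distribution of outcomes, then they give the same distribution of states.
- **(A3)** For some Borel function $\Lambda$, almost surely
$$W_1/W_2=\Lambda\big(K(W_1),K(W_2),K(W_1+W_2)\big).$$

Condition (A1) says that all positive biomass vectors are possible, and that a pool could have occurred as a sample. It allows absences and dependence between species. Condition (A2) is the usual identifiability of mixtures, also called completeness.

Condition (A3) says that someone who *knew* the model, and could replicate PCRs without limit, could find the change between two samples from those samples and their pool. The function $\Lambda$ is not assumed known.

One ambiguity cannot be removed. Call $D$ a *rescaling* if it is a positive diagonal matrix times a permutation matrix. Replacing $W$ by $DW$ and $K(w)$ by $K(D^{-1}w)$ leaves the data from every pooling design unchanged.

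### 2.1 Special cases

In Stage 1 of eDNAPlus, every set of species can be the set present in a sample, and the amounts present have a positive joint density. With bounded covariates, (A1) follows.

Write $K_0$ for Stage 2 of eDNAPlus with $J$ OTUs and a common offset. Each PCR has a normal pipeline effect $u$, and given $u$ the OTUs are independent. Negligible reads have distribution $F_0=\pi\delta_0+(1-\pi)(1+\mathrm{NB}(\mu_0,n_0))$, where NB is parameterised by its mean and size. The reads of OTU $s$ have distribution
$$
\begin{cases}
p_s\,\mathrm{NB}(e^{\lambda_s+u}w^s,r_s)+(1-p_s)F_0, & w^s>0,\\
q_s\,\mathrm{Pois}(\tilde\mu)+(1-q_s)F_0, & w^s=0.
\end{cases}
$$

We can insert an arbitrary Borel distortion $f:\mathbb R_+^S\to\mathbb R_+^J$ before this step, giving $K=K_0\circ f$. The distortion may represent competition, misassignment of reads, or the splitting of a species into several OTUs.

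An important example is a PCR run to its plateau. Species $s$ grows at rate $\gamma_s>0$ until the product reaches a fixed total, so that $f(0)=0$ and, for $w\ne0$,
$$
f(w)^s=w^s e^{\gamma_s\tau(w)},\qquad\text{where }\tau(w)\in\mathbb R\text{ solves }|f(w)|=1. \tag{1}
$$
If the rates are equal, only the composition survives. If they differ, the state determines neither the total nor the composition.

**Proposition 2.1.** *Suppose that $p_s>0$ and $p_s\ne q_s$ for all $s$, and that $0<\pi<1$, $\mu_0,\tilde\mu>0$ and $n_0\neq1$. Then $K_0\circ f$ satisfies (A2) for every Borel $f$. It satisfies (A3) in each of the following cases:*

1. *$f$ is one-to-one;*
2. *$f$ is given by (1), every sample contains at least three species, and the amounts present have a joint density given which species are present.*

## 3 Inference

The *nine-PCR design* divides the samples into groups of three. In each group, one PCR is run on each of
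$$
W_1,\ \ W_1,\ \ W_1,\ \ W_2,\ \ W_3,\ \ W_1+W_2,\ \ W_1+W_3,\ \ W_2+W_3,\ \ W_1+W_2+W_3 .
$$
The data from a group are the three covariate values and the nine outcomes. We mark a second model with primes.

**Theorem 3.1.** *Two models satisfying (A1)–(A3) give the same distribution of data under the nine-PCR design if and only if $S=S'$ and there is a rescaling $D$ such that*
$$
(X',W')\overset{d}{=}(X,DW)\qquad\text{and}\qquad K'(Dw)=K(w)\ \text{ for }G\text{-almost every }w .
$$
*The same holds without (A2) if, instead, each of the seven distinct tubes of a group is run $k$ times, where $k$ is drawn independently of the samples from a distribution with unbounded support.*

Hence every quantity that does not depend on the unit of each species is identified. This includes covariate effects on log-biomass, correlations between species, the probability that a sample contains a species, the laboratory error rates, and the conditional distribution of $W_1/W_2$ given the reads. A decline common to all species is identified even if the laboratory reports only proportions. This does not conflict with Nixon et al. (2022), because the proportions in a pool depend on the relative totals of its parts.

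In the second part of the theorem, the mean of $k$ can be arbitrarily close to one. That part also applies to a fixed sequencing depth, and to reads reduced to detections, whenever (A1) and (A3) hold.

The idea of the proof is as follows. A single triplicated tube forces the two models to agree on the joint law of all seven states. The second model then supplies its own rule $\Lambda'$ for computing changes. That rule must respect the identity $(a+b)/c=a/c+b/c$. Written in terms of the true contents, this is Cauchy's functional equation, so the second model can only be measuring linear functions of the true biomass.

Theorem 3.1 gives no rate of convergence. If pooled volumes can vary, a rate is available without estimating $K$. Let $\mathbf W$ be a fixed nonnegative $n\times S$ matrix of rank $S$, whose rows are the samples. Volumes $a\in(0,1)^n$ give a tube with content $\mathbf W^\top a$, which lies in the open set $\Omega=\mathbf W^\top(0,1)^n$. Call a set of $S$ samples a *circuit* if its rows are linearly dependent but any $S-1$ of them are independent. We replace (A1)–(A3) by two conditions.

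- **(B1)** There is no $d\ne0$ such that, for all $y$, the distributional derivative of $w\mapsto K(w)\{y\}$ in direction $d$ vanishes on $\Omega$.
- **(B2)** For each circuit, some species is absent from all of its samples.

Condition (B1) excludes only laboratories that are blind to a fixed combination of species. Condition (B2) holds almost surely if the nonzero entries of $\mathbf W$ have a joint density given their positions.

List the closed balls in $(0,1)^n$ with rational centres $c_j$ and radii $\varrho_j$. For each of $N$ PCRs, independently draw $j$ with probability $2^{-j}$, draw $\xi$ uniformly from the unit ball, and use volumes $c_j+\varrho_j\xi$. The estimator has three steps.

1. Form the matrix $\hat M$ whose column $(j,y)$ is $N^{-1}$ times the sum of $\xi$ over PCRs with ball $j$ and outcome $y$. Let $\hat P$ project onto its left singular vectors with singular values above $N^{-1/4}$, and let $\hat S$ be their number.
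2. Select the sets $I$ of size $\hat S$ for which the principal submatrix $\hat P_{II}$ has an eigenvalue below $N^{-1/4}$, but none of its proper principal submatrices does.
3. For each selected $I$, let $E_I$ be the coordinate projection onto $I$. Return a unit eigenvector $\hat v_I$ for the smallest eigenvalue of $\mathrm{Id}-\hat P+E_I$.

**Proposition 3.2.** *Assume (B1) and (B2). With probability tending to one, $\hat S=S$ and the selected sets are exactly the circuits. If species $s$ is absent from circuit $I$, and $\mathbf W^s$ is its column of $\mathbf W$, then*
$$
\hat v_I=\pm\,\mathbf W^s/\|\mathbf W^s\|+O_P(N^{-1/2}).
$$

The exponent does not depend on the number of species, and $K$ need not be smooth. The constant depends on $\mathbf W$ and $K$ and may be large.

## 4 Study design

### 4.1 Designs without pooling

To allow spike-ins, write the laboratory as $K(w,z)$, where $z$ lists known amounts of foreign DNA. Fix finitely many mock communities $m_1,\dots,m_k\in\mathbb R_+^S$ of known content.

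Call a design *unpooled* if every tube has content $(cW_i,z)$ or $(cm_j,z)$ for known $c\ge0$ and $z$. This includes any number of field and PCR replicates, dilution series, negative controls and spike-ins, chosen adaptively if desired. For a binary covariate, let
$$
\beta_s=\mathbb E(\log W^s\mid X=1)-\mathbb E(\log W^s\mid X=0).
$$

**Theorem 4.1.** *Let $S\ge3$. Let $W$ have a positive density on $(0,\infty)^S$, a finite mean and integrable logarithms. Suppose that the composition of the species other than $s$ has different distributions in the two groups. Then, for every laboratory and every real $b$, there is a second model with $\beta'_s=b$ that gives the same distribution of data under every unpooled design.*

*If the first laboratory, without spike-ins, is one-to-one and satisfies (A2), then both models satisfy (A1)–(A3).*

In the second model, the efficiency of species $s$ depends smoothly on which other species accompany it. So even when eDNAPlus is exactly right, an unpooled survey cannot exclude a model in which a given effect has the opposite sign.

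### 4.2 Two PCRs per sample

The cost can be reduced to that of duplicates if the laboratory retains the composition, in however distorted a form.

- **(C)** For some Borel function $\chi$, $\chi(K(w))=[w]$ for all $w$.

The function $\chi$ is unknown. Condition (C) holds for every one-to-one laboratory, and for $K_0\circ f$ with equal rates in (1). The *four-PCR design* takes samples in pairs and runs $W_1,\ W_1,\ W_2,\ W_1+W_2$.

**Theorem 4.2.** *Suppose that two models with at least three species satisfy (A1), (A2) and (C), and give the same distribution of data under the four-PCR design. Then $S=S'$. After relabelling species, the models give the same joint distribution to the data and the change $W_1/W_2$, where the change is recorded as missing if $W_1$ and $W_2$ are linearly dependent.*

### 4.3 Spike-ins

We now ask how much precision pooling costs when the linear model is correct. We use the normal approximation of Diana et al. (2025), with an unrestricted pipeline effect for each PCR. Thus a tube with content $w>0$ gives log reads $u+\lambda_s+\log w^s$ plus independent $\mathrm N(0,\sigma_y^2)$ errors.

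Let $\omega_s=W_1^s/(W_1^s+W_2^s)$, and suppose that the variance $V$ of the list $\omega_1,\dots,\omega_S$ is positive. Define
$$
v_s=2-2\omega_s+\tfrac32\omega_s^2,\qquad \kappa_s=\frac{1-\frac32\omega_s}{v_s},\qquad C_0=\sum_t\frac1{v_t},
$$
$$
\bar\omega=\frac1{C_0}\sum_t\frac{\omega_t}{v_t},\qquad C_1=\sum_t\frac{(\omega_t-\bar\omega)^2}{v_t}.
$$

**Proposition 4.3.** *In the four-PCR design without spike-ins, the Cramér–Rao bound for $\log(W_1^s/W_2^s)$ is*
$$
\sigma_y^2\left(\frac2{v_s}+\frac{\{1+\kappa_s(\omega_s-\bar\omega)\}^2}{C_1}+\frac{\kappa_s^2}{C_0}\right)\le\sigma_y^2\left(\frac32+\frac5{SV}\right).
$$
*With two PCRs on each sample and $S^\star\ge1$ spike-ins, it is $\sigma_y^2(1+1/S^\star)$.*

As $SV$ grows, the pooled design therefore matches or improves on duplicates with two spike-ins, using the same number of PCRs.

## 5 Discussion

Replicates show how variable a laboratory is, while mixtures show how its output relates to its input. Theorems 3.1 and 4.1 make this distinction exact. Once some PCRs are moved from replicates to mixtures, the proportionality assumed in current models becomes an identified property of the laboratory. Mixtures can also be added to a parametric analysis, since the biomass of a pooled tube is a sum of latent variables already in the model.

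Several limitations remain.

- The results concern the DNA in the material that is pooled. Relating it to biomass at a site still needs a Stage 1 model and field replication.
- The same $K$ must apply to every tube. An inhibitor that varies between samples has to be counted as a further coordinate of $W$. Contamination that depends on the contents of neighbouring tubes is not covered.
- Condition (A1) requires unbounded support, as lognormal models have.
- We have not shown that nine and four are the smallest possible numbers of PCRs, and we have no convergence rates for those designs. Their performance at realistic sample sizes has yet to be tested.

## Supplementary material

### S1 Lemmas

For $y\in\mathcal Y$ and $\theta\in\mathcal P$, let $e_y(\theta)=\theta\{y\}$. Call a finite signed measure on $\mathcal P$ *admissible* if it is absolutely continuous with respect to the law of $K(V)$ for some random vector $V$ in $\mathbb R_+^S$. Sums of admissible measures are admissible.

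We use the Lusin–Souslin theorem: a one-to-one Borel map between standard Borel spaces has a Borel image and a Borel inverse.

**Lemma 1.** *Assume (A2). An admissible $\nu$ with $\int e_y\,d\nu=0$ for all $y$ is zero. Two finite measures on $\mathcal P^k$ with admissible marginals are equal if they give the same integral to every product $e_{y_1}(\theta_1)\cdots e_{y_k}(\theta_k)$.*

*Proof.* Let $g$ be the density of $\nu$ with respect to the law of $K(V)$, and let $\mu$ be the law of $V$. Then $\nu$ is the image under $K$ of $(g\circ K)\mu$. The positive and negative parts of this measure give the same measure on outcomes, and so have equal mass. By (A2) they have the same image, so $\nu=0$.

Now let $\nu$ be the difference of the two measures on $\mathcal P^k$. The first marginal of $\prod_{j\ge2}e_{y_j}(\theta_j)\,\nu$ is admissible and annihilates every $e_y$, so it is zero. We may therefore replace $e_{y_1}$ by any indicator. Repeating this in each coordinate shows that $\nu$ vanishes on rectangles. ∎

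**Lemma 2.** *Let $Q,Q'$ be the laws of $K(W),K'(W')$ in two models satisfying (A2). Let $h=(h_j)_{j\ge0}$ and $h'=(h'_j)_{j\ge0}$ be sequences of Borel functions $\mathcal P\to[0,1]$, with $h_0=h_0'=1$ and*
$$
\int e_ye_zh_j\,dQ=\int e_ye_zh'_j\,dQ'\qquad\text{for all }y,z,j.
$$
*If $h$ is one-to-one on a Borel set of $Q$-measure one, then $Q=Q'$.*

*Proof.* By Lemma 1, the $e_y$ span dense subspaces of $L^2(Q)$ and $L^2(Q')$. The case $j=0$ shows that $Ue_y=e_y$ extends to a unitary map $U:L^2(Q)\to L^2(Q')$. Since $\sum_ye_y=1$, we have $U1=1$.

The other cases give $U(h_jg)=h'_j\,Ug$ for all $g$. Hence $U(F(h)g)=F(h')\,Ug$ for polynomials $F$. By the monotone class theorem, this extends to all bounded Borel $F$.

By Lusin–Souslin, $e_y=F_y(h)$ $Q$-almost everywhere for some bounded Borel $F_y$. Taking $g=1$ gives $F_y(h')=Ue_y=e_y$ in $L^2(Q')$. Therefore $U(e_yg)=e_y\,Ug$, and $U$ maps each finite product of the $e_y$ to the same product. As $U$ preserves inner products with $1$, the bounded sequence $(e_y)$ has the same mixed moments under $Q$ and $Q'$. So $Q=Q'$. ∎

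**Lemma 3.**

*(a) Let $g$ be a bounded measurable complex function on $\mathbb R^d$ or $(0,\infty)^d$, nonzero almost everywhere. If $g(x+y)=g(x)g(y)$ for almost every $(x,y)$, then $g(x)=e^{\ell\cdot x}$ almost everywhere for some $\ell\in\mathbb C^d$.*

*(b) Let $\mathrm{Leb}\ll G$, and let $f:\mathbb R_+^S\to[0,\infty)$ be Borel. If $f(x+y)=f(x)+f(y)$ for $G\otimes G$-almost every $(x,y)$, then $f(x)=\ell\cdot x$ for $G$-almost every $x$, for some $\ell\ge0$.*

*(c) Let $T>0$ be integrable and let $\zeta$ be a bounded complex random variable. Then $t\mapsto\mathbb E(\zeta T^{it})$ is either identically zero or nonzero for almost every real $t$.*

*Proof.* (a) Choose a box $B$ with $\int_Bg\ne0$. Then $g(x)=\int_Bg(x+y)\,dy\big/\int_Bg$ almost everywhere. The right side is continuous, is not identically zero, and satisfies the equation everywhere. It is therefore an exponential.

(b) Applying (a) to $e^{-f}$ gives $f(x)=\ell\cdot x$ Lebesgue-almost everywhere, with $\ell\ge0$. For $G$-almost every $y$, additivity holds for Lebesgue-almost every $x$. Choosing a suitable $x$ gives $f(y)=\ell\cdot(x+y)-\ell\cdot x$.

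(c) The function $z\mapsto\mathbb E(\zeta T^z)$ is bounded and continuous on $0\le\operatorname{Re}z\le1$, and analytic inside. By the theorem of F. and M. Riesz, such a function is identically zero if it vanishes on a boundary set of positive length. ∎

**Lemma 4.** *Let $(Z_j,V_j)$, $j=1,2,3$, be independent copies of $(Z,V)$. Suppose that $V\in\mathbb R_+^d$ is integrable, and that the event $V>0$, meaning that all coordinates are positive, has positive probability. Assume the same of $(Z'_j,V'_j)$. If*
$$
(Z_1,V_1/V_3,V_2/V_3)\overset d=(Z_1',V_1'/V_3',V_2'/V_3'),
$$
*then $(Z',V')\overset d=(Z,CV)$ for a positive diagonal matrix $C$.*

*Proof.* Let $\psi(t)=\mathbb E(e^{it\cdot\log V};V>0)$, and define $\psi'$ likewise. Start from $\psi(0)>0$ and free one coordinate of $t$ at a time. Lemma 3(c) and Fubini's theorem show that $\psi$ is nonzero almost everywhere on each coordinate subspace, including $\mathbb R^d$.

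The event that all ratios are finite and positive is the event $V_1,V_2,V_3>0$. Restricting to it gives
$$
\psi(t)\psi(t')\overline{\psi(t+t')}=\psi'(t)\psi'(t')\overline{\psi'(t+t')}.
$$
Setting $t=t'=0$, and then only $t'=0$, gives $|\psi|=|\psi'|$. So $\psi'/\psi$ has modulus one and satisfies Lemma 3(a). It equals $e^{it\cdot c}$ almost everywhere, for some real vector $c$. Replace $V$ by $CV$ with $C=\operatorname{diag}(e^{c})$. The ratios are unchanged, and now $\psi=\psi'$.

Fix a set $F$ of coordinates, a vector $t$ supported on $F$, and a bounded measurable $g$. The ratio $V_1/V_3$ shows whether $V_3>0$ and, if so, shows the support of $V_1$. Hence
$$
\mathbb E\Big(g(Z)\,e^{i\sum_{s\in F}t_s\log V^s};\ \operatorname{supp}V=F\Big)\,\overline{\psi(t)}
$$
is the same in both models. We can cancel $\overline{\psi(t)}$ for almost every such $t$, and extend to all such $t$ by continuity. These transforms determine the law of $(Z,V)$. ∎

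**Lemma 5.** *Let $\mathrm{Leb}\ll G$ and $S'\ge3$. Let $\phi:\mathbb R_+^S\to\mathbb R_+^{S'}$ be Borel, with $\phi(W)$ not almost surely confined to a proper subspace. Suppose that, for $G\otimes G$-almost every $(x,y)$,*
$$
\phi(x+y)=\alpha\phi(x)+\beta\phi(y)\quad\text{for some }\alpha,\beta>0. \tag{2}
$$
*Then there is a nonnegative matrix $L$ such that $Lw$ is a positive multiple of $\phi(w)$ for $G$-almost every $w$.*

*Proof.* In this proof, "almost every" refers to Lebesgue measure unless $G$ is named.

*Nondegeneracy.* Let $H$ be a proper subspace, and suppose that $E=\phi^{-1}(H)$ has positive measure. By (2), $x+y\in E$ for almost every $(x,y)\in E^2$. For a bounded $E_0\subset E$ of positive measure, $1_{E_0}*1_{E_0}$ is continuous, is not identically zero, and vanishes almost everywhere outside $E$. So $E$ contains almost all of some ball $B$. By repetition, it contains almost all of $2^kB$ for every $k$.

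Thus, for every $y$, the set of $x$ with $x,x+y\in E$ has positive measure. By (2), $\phi(y)\in H$ for $G$-almost every $y$, which is a contradiction. Hence $\phi^{-1}(H)$ is null for every proper $H$. As $S'\ge3$, the vectors $\phi(x),\phi(y),\phi(z)$ are linearly independent for almost every $(x,y,z)$.

*Weights.* Let $\rho(x,y)=\beta/\alpha$ in (2). For almost every triple, $\phi(x+y+z)=a\phi(x)+b\phi(y)+c\phi(z)$ with unique positive coefficients. Grouping the sum in its three possible ways gives
$$
b/a=\rho(x,y),\qquad c/a=\rho(x,z),\qquad c/b=\rho(y,z).
$$
Fix a $z_0$ for which this holds for almost every $(x,y)$. With $m(x)=1/\rho(x,z_0)$, we get $\rho(x,y)=m(y)/m(x)$.

*Additivity.* Put $\Phi=m\phi$. Then $\Phi(x+y)=k(x,y)\{\Phi(x)+\Phi(y)\}$ almost everywhere, for a positive scalar $k(x,y)$. Expand $\Phi(x+y+z)$ in two ways. Grouping as $x+(y+z)$ gives $\Phi(y)$ and $\Phi(z)$ equal coefficients. Grouping as $(x+y)+z$ gives them coefficients in the ratio $k(x,y)$. So $k=1$.

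Lemma 3(a), applied to $e^{-\Phi^s}$ for each $s$, gives $\Phi(x)=Lx$ almost everywhere with $L\ge0$. By nondegeneracy, $L$ has rank $S'$.

*Extension to $G$.* For $G$-almost every $y$ and almost every $x$, (2) now gives $L(x+y)=\alpha Lx+\beta\phi(y)$ for some $\alpha,\beta>0$. Choose $x$ with $Lx$ outside the span of $Ly$ and $\phi(y)$. Then $\alpha=1$ and $Ly=\beta\phi(y)$. ∎

### S2 Proof of Theorem 3.1

By (A1), the content of every tube has a law absolutely continuous with respect to $G$. The "if" statement follows.

For the converse, suppose that the data have the same law in both models. Write $\Theta_1,\dots,\Theta_{123}$ for the seven states of a group.

*Step 1: the states have the same law.* Apply Lemma 2 to the three PCRs of the first sample, with both $h$ and $h'$ listing the constant $1$ and the functions $e_y$. This gives $Q=Q'$.

In either model, each of the seven states therefore has a law absolutely continuous with respect to $Q$, and so admissible for $K$. Apply Lemma 1 to the two joint laws of the states, restricted to an arbitrary event concerning the covariates. It shows that the covariates and the seven states have the same joint law in both models.

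Under the second design, $k$ replicates give all mixed moments of the states of degree at most $k$ in each state, jointly with the covariates. Since $k$ is unbounded, the same conclusion holds without (A2). Condition (A2) is not used again.

*Step 2: the second model measures linear functions.* Fix a species $s$ of the second model. For $x,y\in\mathbb R_+^S$, define
$$
r(x,y)=\Lambda'_s\big(K(x),K(y),K(x+y)\big).
$$
For $(x,y,z)=(W_1,W_2,W_3)$, the quantities
$$
r(x,y),\qquad r(x,z),\qquad r(y,z),\qquad r(x+y,z)
$$
are functions of the seven states. In the second model, the same functions of the states are almost surely
$$
a/b,\qquad a/c,\qquad b/c,\qquad (a+b)/c,
$$
where $a,b,c$ are the amounts of species $s$ in the three samples. The last of these uses $G'*G'\ll G'$.

Say that a ratio is finite if it lies in $[0,\infty)$. By Step 1, for $G^{\otimes3}$-almost every $(x,y,z)$, the ratio $r(x,z)$ is finite if and only if $r(y,z)$ is. When they are finite,
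$$
r(x+y,z)=r(x,z)+r(y,z),\qquad r(x,y)=r(x,z)/r(y,z). \tag{3}
$$

Since $x$ and $y$ are independent, for $G$-almost every $z$ the function $r(\cdot,z)$ is finite with $G$-probability zero or one. Also, $0<r(x,z)<\infty$ with positive probability, because $\mathrm{Leb}\ll G'$. We can therefore fix $z_0$ such that $f=r(\cdot,z_0)$ is $G$-almost surely finite, is not almost surely zero, and satisfies (3) for $G\otimes G$-almost every $(x,y)$. Set $f=0$ where it is not finite.

Lemma 3(b) gives $f(x)=\ell_s\cdot x$ for $G$-almost every $x$, with $\ell_s\ge0$ and $\ell_s\ne0$. Let $L$ be the $S'\times S$ matrix with rows $\ell_s$. The second identity in (3) gives
$$
\Lambda'(\Theta_i,\Theta_j,\Theta_{ij})=LW_i/LW_j\quad\text{almost surely, for }i\ne j. \tag{4}
$$

*Step 3: the biomass distribution.* Take $Z=(X,K(W))$ and $V=LW$ in the first model, and $Z'=(X',K'(W'))$ and $V'=W'$ in the second. By Step 1 and (4), Lemma 4 applies. With $D=CL$,
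$$
(X',K'(W'),W')\overset d=(X,K(W),DW). \tag{5}
$$
On the left, the second component is $K'$ applied to the third. Hence $K(W)=K'(DW)$ almost surely.

*Step 4: $D$ is a rescaling.* The closed cone $D\mathbb R_+^S\subset\mathbb R_+^{S'}$ contains $W'$ almost surely. Since $\mathrm{Leb}\ll G'$, it equals $\mathbb R_+^{S'}$. So $S'\le S$, and by symmetry $S'=S$. An invertible linear map of the orthant onto itself permutes its extreme rays, so $D$ is a rescaling. ∎

### S3 Proof of Proposition 2.1

Call a Markov kernel *injective* if it maps no nonzero finite signed measure to zero. Compositions of injective kernels are injective. So are products, by the coordinatewise argument of Lemma 1.

The kernel $w\mapsto(e^{\lambda_s+u}w^s)_s$ preserves each face of the orthant. On each face it is a convolution on the log scale, with a characteristic function that never vanishes. It is therefore injective.

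It remains to treat the kernel for one OTU, as a function of its negative binomial mean $m\ge0$. We drop the subscript $s$. Suppose that the kernel maps $\nu$ to zero, and let $c=\nu\{0\}$. Total mass is preserved, so $\nu(0,\infty)=-c$. Evaluating generating functions at $1-t$ gives
$$
p\int_{m>0}\Big(1+\frac{mt}r\Big)^{-r}d\nu+c\,(p-q)\Big\{\pi+(1-\pi)(1-t)\Big(1+\frac{\mu_0t}{n_0}\Big)^{-n_0}\Big\}+c\,q\,e^{-\tilde\mu t}=0
$$
for $0<t<1$. By analyticity, this holds for all $t>0$.

As $t\to\infty$, the first and last terms vanish. The expression in braces tends to $\pi$ if $n_0>1$, and to $-\infty$ if $n_0<1$. So $c=0$.

The integral is the Laplace transform of the multiplicative convolution of $\nu$ with a gamma law. The Mellin transform of that law has no zeros on the imaginary axis, so $\nu=0$.

Thus $K_0$ is injective. The outcome distribution determines the law of $f(w)$, which gives (A2). The state determines $f(w)$, which gives case 1 by Lusin–Souslin.

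In case 2, suppose that $(x,y)$ and $(\tilde x,\tilde y)$ have the same three states. By (1), there are real $a,b,c$ such that, coordinatewise,
$$
\tilde x=e^{a\gamma}x,\qquad \tilde y=e^{b\gamma}y,\qquad \tilde x+\tilde y=e^{c\gamma}(x+y).
$$
With $\alpha=a-c$ and $\beta=b-c$, this gives
$$
x^se^{\alpha\gamma_s}+y^se^{\beta\gamma_s}=x^s+y^s\quad\text{for all }s.
$$
The two pairs have the same change if $\alpha=\beta$, or if $x$ and $y$ share no species. If they share one species and another occurs in only one of them, these two equations force $\alpha=\beta=0$.

Otherwise $x$ and $y$ have the same support, of size at least three. Then $\alpha\ne\beta$ requires
$$
\frac{x^s}{x^s+y^s}=\frac{1-e^{\beta\gamma_s}}{e^{\alpha\gamma_s}-e^{\beta\gamma_s}}
$$
throughout that support. This confines the vector of shares to a smooth two-parameter family, which has probability zero. So the conditional law of the change given the three states is almost surely a point mass, which is (A3). ∎

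### S4 Proof of Proposition 3.2

Let $M=\mathbb E\hat M$, and let $P$ project onto the column space of $\mathbf W$. The reflection $\xi\mapsto(2P-\mathrm{Id})\xi$ preserves both the law of $\xi$ and $\mathbf W^\top\xi$. So every column of $M$ lies in the range of $P$.

Suppose that a nonzero $v$ in that range is orthogonal to every column. With $F_y(a)=K(\mathbf W^\top a)\{y\}$, we have
$$
\int_{\|\xi\|<1}(v\cdot\xi)\,F_y(c+\varrho\xi)\,d\xi=0
$$
for rational $\varrho$ and, by continuity, all $c\in(\varrho,1-\varrho)^n$.

On the unit ball, $v\cdot\xi=-\frac12\partial_v(1-\|\xi\|^2)$. Hence the smoothing of $F_y$ by the kernel $(1-\|\xi\|^2)_+$ at scale $\varrho$ is constant in direction $v$. Let $\varrho\to0$. For each $t$, we obtain $F_y(a+tv)=F_y(a)$ for almost every $a$ such that both points lie in the cube.

Put $d=\mathbf W^\top v\ne0$. Near each point of $\Omega$, and for each small $t$, we then have $K(w+td)=K(w)$ for almost every $w$. This contradicts (B1). Therefore $M$ has rank $S$ and the same range as $P$.

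Since $\|\xi\|\le1$, we have $\mathbb E\|\hat M-M\|_{\mathrm{HS}}^2\le1/N$. Singular values are Lipschitz functions of a matrix, and spectral projections for separated eigenvalues are locally Lipschitz. So $\hat S=S$ with probability tending to one, and $\hat P-P=O_P(N^{-1/2})$.

The rank of $P_{II}$ equals the rank of the rows of $\mathbf W$ in $I$. The selection rule therefore finds exactly the circuits, with probability tending to one.

For a circuit $I$ lacking species $s$, the positive semidefinite matrix $\mathrm{Id}-P+E_I$ has kernel $\{\mathbf Wb:(\mathbf Wb)_I=0\}$. The rows in $I$ have rank $S-1$, so this kernel is the line through $\mathbf W^s$. The zero eigenvalue is simple, and the stated rate follows. ∎

We also justify the remark after (B2). If the nonzero entries have a joint density, then almost surely an $S\times S$ block is singular only when its zero pattern forces this. By the Frobenius–König theorem, some $k$ of its rows are then supported on at most $k-1$ columns. Those rows are dependent, so in a circuit $k=S$.

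### S5 Proofs of study design results

**Proof of Theorem 4.1.** Let $w^{-s}$ omit coordinate $s$. The two laws of $[W^{-s}]$ differ and have no atoms. So some smooth function $h$ on the simplex has different expectations in the two groups and vanishes at the finitely many points $[m_j^{-s}]$. Set $h(0)=0$.

For real $t$, let $\Phi(w)$ be $w$ with coordinate $s$ multiplied by $\exp\{t\,h([w^{-s}])\}$. This is a bijection of $\mathbb R_+^S$ with $\Phi(cw)=c\Phi(w)$ and $\Phi(m_j)=m_j$. Define
$$
W_i'=\Phi(W_i),\qquad K'(w,z)=K(\Phi^{-1}(w),z).
$$
Every unpooled tube has the same state in both models, so the data have the same law. The effect $\beta_s'$ is a nonconstant affine function of $t$, so it takes every real value.

Since $h$ is bounded and $\Phi$ is a diffeomorphism of the open orthant, $W'$ has a finite mean and a positive density. This gives (A1). Condition (A2) and the property of being one-to-one pass from $K$ to $K'$, and the latter implies (A3). ∎

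**Proof of Theorem 4.2.** We take $\chi$ and $\chi'$ to have values that are compositions or zero.

*Step 1: the pool replaces the third replicate.* Let $G_\theta$ be the conditional law of $W$ given $K(W)=\theta$. We restrict to a Borel set of $\theta$, of $Q$-measure one, on which $G_\theta\{K=\theta\}=1$. Let $\Gamma_\theta$ be the law of $(K(W_2),K(w+W_2))$, where $w\sim G_\theta$ is independent of $W_2$. Let $h(\theta)$ list the constant $1$ and the resulting joint probabilities of the last two outcomes. We claim that $h$ is one-to-one.

Suppose that $h(\theta)=h(\tilde\theta)$. Lemma 1 gives $\Gamma_\theta=\Gamma_{\tilde\theta}$. Let $u=\chi(\theta)$ and $\tilde u=\chi(\tilde\theta)$. The event $A=\{[W_2]\notin\operatorname{span}(u,\tilde u)\}$ is determined by $K(W_2)$, and has positive probability because $S\ge3$.

On $A$, under $\Gamma_\theta$, the composition of the pool is
$$
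\alpha u+(1-\alpha)[W_2],\qquad\text{where }\ \frac{\alpha}{1-\alpha}=\frac{|w|}{|W_2|}.
$$
Here $\alpha=0$ exactly when $u=0$. The analogous representation holds with $\tilde u$. By the definition of $A$, the two coefficients agree, and so $u=\tilde u$. If $u=0$, then $G_\theta=G_{\tilde\theta}=\delta_0$.

Otherwise, $|w|/|W_2|$ is a function of the two states on $A$. Hence
$$
\int|w|^{it}\,dG_\theta(w)\cdot\mathbb E(|W_2|^{-it};A)
$$
is unchanged when $\theta$ is replaced by $\tilde\theta$. By Lemma 3(c), the total $|w|$ has the same law under $G_\theta$ and $G_{\tilde\theta}$. The compositions also agree, so $G_\theta=G_{\tilde\theta}$. In both cases $\theta=\tilde\theta$, which proves the claim.

Define $h'$ in the same way for the second model. Given $\Theta_1$, the first two outcomes are independent of each other and of the last two. Lemma 2 therefore gives $Q=Q'$. As in Section S2, the covariates and $(\Theta_1,\Theta_2,\Theta_{12})$ then have the same joint law in both models.

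*Step 2: compositions agree up to a rescaling.* Let $\phi=\chi'\circ K$. In the second model, the composition of a pool is a positive combination of the compositions of its parts. By Step 1, $\phi$ satisfies (2), and $\phi(W)\overset d=[W']$.

Lemma 5 gives $\phi(W)=[LW]$ almost surely. The cone $L\mathbb R_+^S$ thus contains $W'$ almost surely. Step 4 of Section S2 shows that $S=S'$ and that $L$ is a rescaling.

*Step 3: changes agree.* For linearly independent $x,y$, the equation $[x+y]=\alpha[x]+\beta[y]$ has a unique solution, and $x/y=\alpha[x]/(\beta[y])$. So the recorded change is a fixed function of the three compositions.

Apply this function to $\chi'$ of the three states. In the second model it returns the recorded value of $W_1'/W_2'$. In the first, by Step 2 and $G*G\ll G$, it returns that of $LW_1/LW_2$, which is $W_1/W_2$ relabelled. The outcomes have the same conditional law given the states and covariates in both models, so the result follows. ∎

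**Proof of Proposition 4.3.** The Fisher information is that of the normal model linearised at the true parameter. Absorb $\lambda_s$ into the biomasses, and let $a_s,b_s$ be the local deviations of the two log-biomasses. The difference between the two duplicates carries no information about these. The remaining centred observations are
$$
y_1^s=u_1+a_s+\epsilon_1^s,\qquad y_2^s=u_2+b_s+\epsilon_2^s,\qquad y_3^s=u_3+\omega_sa_s+(1-\omega_s)b_s+\epsilon_3^s,
$$
with error variances $\sigma_y^2/2$, $\sigma_y^2$ and $\sigma_y^2$.

Let $\Delta=u_1-u_2$ and $m=u_3-u_2-\bar\omega\Delta$. Define
$$
R_s=y_3^s-\omega_sy_1^s-(1-\omega_s)y_2^s,\qquad T_s=y_1^s-y_2^s-\kappa_sR_s .
$$
The $R_s$ are independent, with means $m-(\omega_s-\bar\omega)\Delta$ and variances $\sigma_y^2v_s$. The other $2S$ coordinates of the data have unrestricted means. So the efficient estimates of $m$ and $\Delta$ come from weighted least squares on the $R_s$. They are uncorrelated, with variances $\sigma_y^2/C_0$ and $\sigma_y^2/C_1$.

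The variable $T_s$ is independent of all the $R_t$. Its variance is $\sigma_y^2(\frac32-\kappa_s^2v_s)=2\sigma_y^2/v_s$, and its mean is
$$
a_s-b_s+\{1+\kappa_s(\omega_s-\bar\omega)\}\Delta-\kappa_sm .
$$
Substituting the estimates of $m$ and $\Delta$ gives the stated formula. The inequality follows from $\frac43\le v_s\le2$, $|\kappa_s|\le\frac12$, $C_0\ge S/2$, $C_1\ge SV/2$ and $V\le\frac14$.

With duplicates and spike-ins, the difference of the two sample means has variance $\sigma_y^2$. The spike-ins estimate $\Delta$ independently, with variance $\sigma_y^2/S^\star$. ∎
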